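\documentclass[twocolumn,secnumarabic,amssymb,nobibnotes,aps,prd]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Real}{\operatorname{Re}}

\begin{document}

\title{The optimal finite-size correction of detrending methods for fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A detrending method for fluctuation analysis is a quadratic form whose mean should grow as a power of the segment length $s$, for stationary and for nonstationary signals. We determine how fast this power law can be approached for fractional Brownian motion (FBM). We consider all weights which are bounded or nonnegative definite, are unbiased for FBM, and scale correctly for FBM and white noise. Their relative correction cannot be $O(s^{-\kappa})$ for all Hurst parameters $1/2\le H<1$ if $\kappa$ exceeds $\kappa_*=3.387\ldots$, a ratio of two elliptic integrals. The bound is sharp. For every order of detrending we construct factorisable weights with a correction of at most $s^{-\kappa_*+o(1)}$, whereas DFA1 and DMA0 have a correction of order $s^{-2}$ already for Brownian motion. For fractional Gaussian noise there is no such barrier, and the correction can decay faster than every power. A method of the above kind which achieves this has, however, a correction of order exactly $s^{-2}$ for every FBM with $1/2<H<1$.
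\end{abstract}
\maketitle

\section{Introduction}

Detrended fluctuation analysis (DFA) \cite{peng} and detrending moving average (DMA) \cite{alessio} read the fluctuation parameter $\alpha$ of a time series from a power law $F^2(s)\sim s^{2\alpha}$. H\"oll, Kiyono and Kantz \cite{hkk} showed that both are special cases of one construction, a quadratic form with weights $L(i,j,s)$. They asked for two properties of the weights. The fluctuation function must scale correctly, and its estimator must be unbiased. The same weights have to serve for white noise (WN), fractional Gaussian noise (FGN) and fractional Brownian motion (FBM), since the user does not know which of these is present.

The power law has been derived for DFA in \cite{taqqu,bardet,lovsletten}. It holds only asymptotically, and the deviations at finite $s$ bias the measured slope. Kantelhardt et al.\ \cite{kantelhardt} proposed to remove them by a correction factor calibrated on white noise. L\o vsletten \cite{lovsletten} computed the deviations exactly and observed that this factor increases the bias for $\alpha>1$. For wavelet methods, the error due to discrete sampling is treated in \cite{veitch,moulines}. Dilated difference filters \cite{istas,coeurjolly} give an exact power law for FBM, but in the present normalisation they return $\alpha=1$ for white noise. All these works concern particular weights. We are not aware of an earlier lower bound for arbitrary weights.

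The framework of \cite{hkk} makes it possible to ask how small the deviations can be made by any choice of weights. We answer this for FBM, under the assumption that the weights are bounded or nonnegative definite and scale correctly for white noise. The correction is then governed by a critical exponent $\kappa_*$, which depends only on the range of Hurst parameters to be covered. No such method exceeds $\kappa_*$ on the whole range, and there are methods of every detrending order which reach it. For the range $1/2\le H<1$ of \cite{hkk} we find $\kappa_*\approx3.39$.

The analytic tools are classical. The two-constants theorem \cite{ransford} is the standard way to quantify analytic continuation, see \cite{trefethen}. Our approximation lemma is a variant, with a restricted range of exponents, of Walsh's approximation by bounded analytic functions \cite{walsh}.

In Sec.~\ref{sec:basics} we define the correction exponent and identify the origin of the barrier. In Sec.~\ref{sec:lower} we prove the lower bound, and in Sec.~\ref{sec:optimal} we construct weights which attain it. In Sec.~\ref{sec:stationary} we turn to FGN. Three technical steps are given in the appendices.

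\section{Basics and motivation}\label{sec:basics}

\subsection{Weights and principles}

For $1/2\le\alpha<1$ let the signal $x(t)$ be FGN with unit variance and $H=\alpha$, so that $\alpha=1/2$ is WN. For $1<\alpha<2$ let it be FBM with $H=\alpha-1$ and
\begin{equation}
\text{Cov}(i,j)=\tfrac12\left(i^{2H}+j^{2H}-|i-j|^{2H}\right).
\end{equation}
A method consists of real symmetric weights $L(i,j,s)$, $1\le i,j\le s$. They are given for all large $s$, or for all large odd $s$ as in DMA. The fluctuation function and its estimator are
\begin{align}
F_\alpha^2(s)&=\sum_{i,j=1}^s\text{Cov}(i,j)L(i,j,s),\\
\widehat{F^2}(s)&=\frac1K\sum_{\nu=1}^K\sum_{i,j=1}^s x(i+d_\nu)x(j+d_\nu)L(i,j,s),
\end{align}
with shifts $d_\nu=\nu-1$ or $d_\nu=(\nu-1)s$. We use the two principles of \cite{hkk} in the following form.
\begin{itemize}
\item[(L1)] \underline{Scaling:} $F_\alpha^2(s)/s^{2\alpha}$ has a limit $c(\alpha)\in(0,\infty)$.
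\item[(L2)] \underline{Unbiasedness:} $\langle\widehat{F^2}(s)\rangle=F_\alpha^2(s)$ for all $K$.
\end{itemize}

Let $r_i=\sum_jL(i,j,s)$ be the row sums. For FBM, (L2) says that $\sum_ir_i(i+d_\nu)^{2H}$ does not depend on $\nu$. Suppose $H\ne1/2$ and expand this sum for $d_\nu\to\infty$. The coefficient of $d_\nu^{2H-k}$ is $\binom{2H}{k}\sum_ir_ii^k$, and no exponent and no binomial coefficient vanishes. Hence all moments of $r$ vanish, and $r=0$. Conversely, $r=0$ gives (L2) for every FBM.

We introduce the lag weights
\begin{equation}
\LL(\tau,s)=\LL(-\tau,s)=\sum_{i=1}^{s-\tau}L(i,i+\tau,s),
\end{equation}
for $0\le\tau<s$, and set them to zero for $|\tau|\ge s$. For vanishing row sums we obtain
\begin{gather}
\LL(0,s)+2\sum_{\tau\ge1}\LL(\tau,s)=0,\label{zerosum}\\
F^2_{1+H}(s)=-\sum_{\tau\ge1}\LL(\tau,s)\tau^{2H}.\label{fbm}
\end{gather}
For WN we have $F^2_{1/2}(s)=\LL(0,s)$.

We say that the weights have \emph{growth} $A\ge0$ if
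\begin{equation}
\max_\tau|\LL(\tau,s)|\le Cs^{1+A},
\end{equation}
and call them \emph{bounded} if $A=0$. Here and below $C$ denotes constants independent of $s$. Weights with $|L(i,j,s)|\le C$ are bounded. So are all nonnegative definite weights which satisfy (L1) for WN, because then $|\LL(\tau,s)|\le\LL(0,s)$. This covers DFA and DMA of every order, wavelet variances, their positive combinations, and the modified DFA of \cite{kantelhardt}.

\subsection{Correction exponent}

If (L1) holds, we define the relative correction and its exponent by
\begin{gather}
\varepsilon_s(\alpha)=\frac{F_\alpha^2(s)}{c(\alpha)s^{2\alpha}}-1,\\
\kappa(\alpha)=\liminf_{s\to\infty}\frac{-\ln|\varepsilon_s(\alpha)|}{\ln s}\in[0,\infty].
\end{gather}
As an illustration, for Brownian motion the weights of DFA1 and DMA0 give
\begin{equation}
\frac{(s^2-4)(s^2+5)}{420s}\quad\text{and}\quad\frac{(s^2-1)(3s^2+13)}{960s}
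\end{equation}
for $F^2_{3/2}(s)$. Both methods therefore have $\kappa(3/2)=2$.

\subsection{White noise as the limit $H\to0$}

We put $z=1+2H$ and consider the entire function
\begin{equation}\label{bs}
b_s(z)=-\frac1{s^2}\sum_{\tau\ge1}\LL(\tau,s)\left(\frac\tau s\right)^{z-1}.
\end{equation}
By Eq.~(\ref{fbm}) it equals $F_\alpha^2(s)/s^{2\alpha}$ for $1<z<3$, where $\alpha=(z+1)/2$. At $z=1$ its value is fixed by Eq.~(\ref{zerosum}),
\begin{equation}\label{key}
b_s(1)=\frac{F^2_{1/2}(s)}{2s^2}=\frac{c(1/2)+o(1)}{2s}.
\end{equation}
The reason is that for $H\to0$ sampled FBM becomes white noise plus a random constant. The continuation of the FBM law to $H=0$ asks for $F^2\propto s^2$, while (L1) for WN asks for $F^2\propto s$. Every method thus has a defect of order $1/s$ at $z=1$. Since $b_s$ is analytic, a part of this defect reaches the Hurst parameters of interest.

\section{Lower bound}\label{sec:lower}

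\subsection{Critical exponent}

Fix $0<H_1<H_2\le1$, and let $z_k=1+2H_k$ and $I=[z_1,z_2]$. Let $h$ be the bounded harmonic function on $\{\Real z>0\}\setminus I$ with boundary values $0$ on the imaginary axis and $1$ on $I$. Let $\mu$ be the part on $I$ of the harmonic measure of this domain, seen from the point $z=1$. It is absolutely continuous and has mass $h(1)$. We define $\kappa_*=1/h(1)$. By appendix \ref{app:harmonic},
\begin{equation}\label{kappastar}
\kappa_*=\frac{\int_0^{z_1}\left[(z_1^2-x^2)(z_2^2-x^2)\right]^{-1/2}\dd x}{\int_0^{1}\left[(z_1^2-x^2)(z_2^2-x^2)\right]^{-1/2}\dd x}.
\end{equation}
For $H_1=1/2$ and $H_2=1$ this is a ratio of a complete and an incomplete elliptic integral with modulus $2/3$,
\begin{equation}
\kappa_*=\frac{\mathbf K(2/3)}{\mathbf F(\pi/6,2/3)}=3.387\ldots
\end{equation}
Always $\kappa_*>1$, and $\kappa_*\to1$ for $H_1\to0$ at fixed $H_2$.

\subsection{Sum rule}

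\noindent\textbf{Theorem 1.} \emph{Let weights of growth $A$ satisfy (L1) for WN, and (L1) and (L2) for FBM with every $H\in(H_1,H_2)$. Then}
\begin{equation}\label{sumrule}
\int_I\kappa\!\left(\frac{z+1}2\right)\dd\mu(z)\le1+A\left(1-\frac1{\kappa_*}\right).
\end{equation}
\emph{For bounded weights it follows that $\kappa(1+H)\le\kappa_*$ on a subset of $(H_1,H_2)$ of positive Lebesgue measure. Moreover, for bounded weights and every large $s$,}
\begin{equation}\label{everys}
\sup_{H_1<H<H_2}\left|\frac{F^2_\alpha(s)}{s^{2\alpha}}-\frac{F^2_\alpha(3s)}{(3s)^{2\alpha}}\right|\ge\frac{s^{-\kappa_*}}{C(\ln s)^{\kappa_*-1}},
\end{equation}
\emph{where $\alpha=1+H$.}

\medskip\noindent\emph{Proof.} Let $D_s=b_s-b_{3s}$. The factor $3$ keeps odd lengths odd. For $\Real z\ge0$ we have $|(\tau/s)^{z-1}|\le s/\tau$, and hence
\begin{equation}
|D_s(z)|\le Cs^A\ln s.
\end{equation}
The two-constants inequality (\ref{twoconst}) of appendix \ref{app:harmonic} gives
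\begin{equation}\label{logineq}
\begin{split}
\ln|D_s(1)|\le{}&\int_I\ln|D_s|\,\dd\mu\\
&+\left(1-\frac1{\kappa_*}\right)\ln\left(Cs^A\ln s\right).
\end{split}
\end{equation}
By Eq.~(\ref{key}), $D_s(1)=(c(1/2)+o(1))/(3s)$. In the interior of $I$ we have $D_s=c(\alpha)(\varepsilon_s-\varepsilon_{3s})$, so that
\begin{equation}
\limsup_{s\to\infty}\frac{\ln|D_s(z)|}{\ln s}\le-\kappa(\alpha).
\end{equation}
The quotients on the left are bounded above by $A+1$ for large $s$. We divide Eq.~(\ref{logineq}) by $\ln s$ and apply Fatou's lemma. This yields Eq.~(\ref{sumrule}).

Let $A=0$. If $\kappa>\kappa_*$ held almost everywhere, the integral in Eq.~(\ref{sumrule}) would exceed $\kappa_*\mu(I)=1$. Finally, Eq.~(\ref{everys}) follows from Eq.~(\ref{logineq}) by bounding the integral by $\kappa_*^{-1}\ln\sup_I|D_s|$. \hfill$\square$

\medskip
Equation (\ref{sumrule}) is a fixed budget for the exponents at different $H$. It needs no uniformity of the error in $H$, and it stays finite for all weights of polynomial growth. Equation (\ref{everys}) shows that the barrier concerns the slope between two scales, so it does not depend on how $c(\alpha)$ is chosen.

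\section{An optimal detrending method}\label{sec:optimal}

The proof above uses only the single point $z=1$ and a crude bound on $D_s$. It nevertheless gives the right exponent, even among factorisable weights.

\medskip\noindent\textbf{Theorem 2.} \emph{For every integer $q\ge1$ there are real factorisable weights $L(i,j,s)=l(i,s)l(j,s)$, defined for all large $s$, with the following properties.}
\begin{itemize}
\item[(a)] \emph{$\sum_il(i,s)i^k=0$ for $0\le k<q$. Hence (L2) holds for stationary signals and every FBM, also with an additive polynomial trend of degree less than $q$.}
\item[(b)] \emph{(L1) holds for all $\alpha\in[1/2,1)\cup(1,2)$.}
\item[(c)] \emph{Uniformly for $H\in[H_1,H_2]$ with $H<1$,}
\begin{equation}
|\varepsilon_s(1+H)|\le s^{-\kappa_*+o(1)}.
\end{equation}
\end{itemize}

The proof fills this section. We may assume $q\ge2$. We construct the lag weights first, together with their symbol
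\begin{equation}
T(\omega)=\sum_{\tau\in\mathbb Z}\LL(\tau,s)e^{-\mathrm i\omega\tau},\qquad|\omega|\le\pi.
\end{equation}
We start from reference weights with a slowly decaying positive symbol and cancel their error on $I$ by a perturbation. The slow decay leaves enough room to keep the perturbed symbol nonnegative.

\subsection{Reference weights}

Let $G$ be a smooth even real function supported in $(-1/2,1/2)$, whose Fourier transform satisfies $\hat G\ge0$ and $\hat G(0)>0$. With $\rho(r)=(1-\ln r)^{-2}$ we put
\begin{equation}
g(u)=\int_0^1r^{2q-1}\rho(r)G(u/r)\,\dd r
\end{equation}
and $\ell=(-1)^qg^{(2q)}$. Let $\Delta$ be the centred second difference in $\tau$. The reference weights and the limit of their function $b_s$ are
\begin{gather}
\LL_0(\tau,s)=s^{2q+1}(-\Delta)^q\,g(\tau/s),\\
\bar b(z)=-\int_0^1\ell(u)u^{z-1}\dd u.
\end{gather}
For large $s$, $\LL_0$ vanishes at $|\tau|\ge s$. Let $T_0$ be its symbol. Let $R_s(z)$ be the function (\ref{bs}) of $\LL_0$ minus $\bar b(z)$. In appendix \ref{app:reference} we verify three facts.
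\begin{itemize}
\item[(P1)] $T_0(\omega)$ lies between two constant multiples of $s^2w(s|\omega|)$, where
\[
w(v)=\frac{v^{2q}}{(1+v)^{2q+1}\ln^2(2+v)}.
\]
Also $s^{-2}T_0(v/s)\to\hat\ell(v)$, and $\hat\ell(v)>0$ for $v\ne0$.
\item[(P2)] $R_s$ is holomorphic for $\Real z>0$ and vanishes at $z=3,5,\ldots,2q-1$. It is $O(1/s)$ uniformly on compact subsets of $\Real z>1$.
\item[(P3)] $\bar b(3)=0$, and $\bar b(z)\ge(3-z)/C$ on $I$.
\end{itemize}

\subsection{Cancelling the error}

Fix $\kappa\in(1,\kappa_*)$. Since $h(1)<1/\kappa$, we can choose $x_0\in(1,z_1)$ with $\theta=h(x_0)<1/\kappa$. We choose it so that the level curve $\Gamma=\{h=\theta\}$ contains no odd integer. By appendix \ref{app:harmonic}, $\Gamma$ surrounds $I$, and the closed region $U$ bounded by $\Gamma$ lies in $\Real z\ge x_0$. Next we choose $\vartheta$ and $\beta$ with
\begin{equation}
\kappa\theta<\kappa\vartheta<\beta<1,
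\end{equation}
and put $\eta=1-\kappa\vartheta>0$. The following lemma is proved in appendix \ref{app:approx}.

\medskip\noindent\textbf{Lemma.} \emph{There is a constant $C$ such that the following holds for all large $s$. If $f$ is holomorphic near $U$, real on $I$, and $|f|\le1/s$ on $\Gamma$, then there is a real measurable function $a$ on $[0,\beta\ln s]$ with $|a|\le Cs^{-\eta}$ and}
\begin{equation}\label{approx}
\sup_{z\in I}\left|f(z)-\int_0^{\beta\ln s}a(t)e^{-zt}\dd t\right|\le Cs^{-\kappa-\eta}.
\end{equation}

We write $\tilde\chi(z)=\int_0^\infty\chi(u)u^{z-1}\dd u$ for the Mellin transform. Take a smooth $\chi\ge0$, not identically zero, supported in $[u_0,u_0e^\delta]\subset(0,1)$. If $\delta\max_U|\operatorname{Im}z|<\pi/2$, then $\tilde\chi$ has no zero in $U$. We put
\begin{equation}
\psi=\prod_{k=0}^{q-1}\left(-u\frac{\dd}{\dd u}-2k-1\right)\chi
\end{equation}
and extend $\psi$ to an even function. Then
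\begin{equation}\label{psimellin}
\tilde\psi(z)=\tilde\chi(z)\prod_{k=0}^{q-1}(z-2k-1).
\end{equation}

Consider $f=R_s/\tilde\psi$. By (P2) the zeros at $z=3,\ldots,2q-1$ cancel. The zero at $z=1$ does not cancel, but it lies outside $U$. It is this zero which keeps $\Gamma$ to the right of $1$ and so limits the construction to $\kappa<\kappa_*$. Thus $f$ is holomorphic near $U$ and is $O(1/s)$ on $\Gamma$. The lemma, applied to a constant multiple of $f$, provides a function $a$. We define the perturbation
\begin{equation}
\LL_1(\tau,s)=s\int_0^{\beta\ln s}a(t)\,\psi(\tau/n_t)\,\dd t,\quad n_t=se^{-t}.
\end{equation}
It is supported in $0<|\tau|<s$.

For a smooth function $\varphi$ with compact support in $(0,1)$, Poisson summation gives
\begin{equation}
\frac1n\sum_{\tau\ge1}\varphi(\tau/n)=\int_0^1\varphi(u)\,\dd u+O(n^{-M})
\end{equation}
for every $M$. We apply this to $\varphi(u)=\psi(u)u^{z-1}$ and use $n_t\ge s^{1-\beta}$. The contribution of $\LL_1$ to Eq.~(\ref{bs}) is therefore
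\begin{equation}\label{contribution}
-\tilde\psi(z)\int_0^{\beta\ln s}a(t)e^{-zt}\dd t+O(s^{-M}),
\end{equation}
for every $M$ and locally uniformly in $z\in\mathbb C$.

By Eqs.~(\ref{psimellin}) and (\ref{contribution}), the moments $\sum_\tau\LL_1(\tau,s)\tau^{2k}$ with $0\le k<q$ are $O(s^{-M})$ for every $M$. We remove them exactly by an even sequence $\LL_2$ supported in $|\tau|<q$. It solves a fixed invertible Vandermonde system, so its entries are also $O(s^{-M})$. Our lag weights are
\begin{equation}
\LL=\LL_0+\LL_1+\LL_2.
\end{equation}
All moments of $\LL_0$, and of $\LL_1+\LL_2$, of order less than $2q$ vanish.

On $I$ we now have
\begin{equation}\label{total}
\begin{split}
b_s(z)-\bar b(z)={}&\tilde\psi(z)\left[f(z)-\int a(t)e^{-zt}\dd t\right]\\
&+\delta_s(z).
\end{split}
\end{equation}
The remainder $\delta_s$ is entire and locally uniformly $O(s^{-M})$. At $z=3$ the functions $b_s-\bar b$, $R_s$ and $\tilde\psi$ all vanish, and hence so does $\delta_s$. Therefore $|\delta_s(z)|\le C(3-z)s^{-M}$ on $I$. Also $|\tilde\psi(z)|\le C(3-z)$ on $I$. With Eq.~(\ref{approx}) and (P3) we conclude that
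\begin{equation}\label{relative}
\left|\frac{b_s(z)}{\bar b(z)}-1\right|\le Cs^{-\kappa-\eta},\qquad z\in I,\ z<3.
\end{equation}

\subsection{Positivity and factorisation}

We compare $T-T_0$ with $T_0$ in two frequency ranges.

Let $s|\omega|\ge1$. Summation by parts gives $|\sum_\tau\psi(\tau/n)e^{-\mathrm i\omega\tau}|\le C/|\omega|$ for every $n$. Hence
\begin{equation}
|T(\omega)-T_0(\omega)|\le\frac{Cs^{1-\eta}\ln s}{|\omega|}.
\end{equation}
By (P1), $T_0(\omega)\ge s/(C|\omega|\ln^2s)$ in this range.

Let $s|\omega|\le1$. We use the vanishing moments and Taylor's formula. Since $\sum_\tau|\psi(\tau/n)|\le Cn$ and $\int n_t\,\dd t\le s$,
\begin{equation}
\begin{split}
|T(\omega)-T_0(\omega)|&\le(s\omega)^{2q}\sum_\tau|\LL_1+\LL_2|\\
&\le C(s\omega)^{2q}s^{2-\eta}.
\end{split}
\end{equation}
By (P1), $T_0(\omega)\ge s^2(s\omega)^{2q}/C$ in this range.

Together the two ranges give
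\begin{equation}\label{domination}
|T-T_0|\le Cs^{-\eta}(\ln s)^3\,T_0.
\end{equation}
For large $s$, $T$ is thus a nonnegative even trigonometric polynomial of degree less than $s$. By the Fej\'er--Riesz theorem \cite{szego} there are real numbers $l(1,s),\ldots,l(s,s)$ with
\begin{equation}
T(\omega)=\Big|\sum_{j=1}^sl(j,s)e^{-\mathrm i\omega j}\Big|^2.
\end{equation}
The weights $l(i,s)l(j,s)$ have the lag weights $\LL$. Since $T$ has a zero of order $2q$ at $\omega=0$, the first $q$ moments of $l$ vanish. This proves (a).

\subsection{Verification of the scaling}

We use the spectral representation
\begin{equation}
F^2_\alpha(s)=\frac1{2\pi}\int_{-\pi}^\pi T(\omega)S_\alpha(\omega)\,\dd\omega.
\end{equation}
For FGN, $S_\alpha$ is the spectral density. For FBM it is the spectral density of the increments divided by $4\sin^2(\omega/2)$. In both cases $|\omega|^{2\alpha-1}S_\alpha(\omega)$ is bounded and has a positive limit at $\omega=0$, see \cite{beran}. By Eq.~(\ref{domination}) we may replace $T$ by $T_0$ at the cost of a factor $1+o(1)$. We substitute $\omega=v/s$. By (P1), dominated convergence applies to $F_\alpha^2(s)/s^{2\alpha}$ with the majorant $Cw(|v|)|v|^{1-2\alpha}$. This majorant is integrable for $1/2\le\alpha<2$, and the limit is positive. This proves (b). Equation (\ref{relative}) then shows that $c(\alpha)=\bar b(2\alpha-1)$ on $I$ and that $|\varepsilon_s|\le s^{-\kappa}$ for large $s$.

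It remains to let $\kappa$ tend to $\kappa_*$. The reference weights, and hence $c(\alpha)$, do not depend on $\kappa$. Take $\kappa_k\uparrow\kappa_*$. Choose an increasing sequence $s_k$ such that for $s\ge s_k$ the construction with $\kappa_k$ has $|\varepsilon_s|\le s^{-\kappa_k}$ on the required range and $|T-T_0|\le T_0/(k+1)$. We use this construction for $s_k\le s<s_{k+1}$. The resulting method satisfies (a), (b) and (c). \hfill$\square$

\section{Stationary time series}\label{sec:stationary}

For FGN there is no critical exponent. A method which makes use of this freedom has to give up all gain for FBM.

\medskip\noindent\textbf{Theorem 3.}
\begin{itemize}
\item[(a)] \emph{For every $q\ge1$ there are nonnegative definite weights which annihilate polynomials of degree less than $q$, satisfy (L1) and (L2) for all $\alpha\in[1/2,1)\cup(1,2)$, and have $\kappa(\alpha)=\infty$ for all $\alpha\in[1/2,1)$.}
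\item[(b)] \emph{Let bounded weights satisfy (L1) and (L2) for FGN and FBM with all $1/2<H<1$. Suppose $\kappa(\alpha)\ge\kappa_0$ for all $1/2<\alpha<1$. Then, for every $H\in(1/2,1)$ with $\kappa_0\arcsin\frac1{1+2H}>\pi$,}
\begin{equation}\label{twelfth}
\begin{split}
F^2_{1+H}(s)={}&c(1+H)s^{2H+2}\\
&+\tfrac1{12}c(H)s^{2H}+o(s^{2H}).
\end{split}
\end{equation}
\emph{In particular $\kappa(1+H)=2$. For $\kappa_0\ge10$ this holds for all $H\in(1/2,1)$.}
\end{itemize}

\subsection{Corrections below every power}

Part (a) is a smooth average of the dilated filters of \cite{istas,coeurjolly}, applied to the profile $y(t)=\sum_{i\le t}x(i)$. Let
\begin{equation}
V_j=\sum_{k=0}^{q+1}(-1)^k\binom{q+1}{k}y(kj).
\end{equation}
Take a smooth $\chi\ge0$, not identically zero, with compact support in $(0,1/(q+1))$. The quadratic form $s^{-1}\sum_j\chi(j/s)V_j^2$ defines nonnegative definite weights which annihilate polynomials of degree less than $q$. This gives (L2).

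For FGN the profile is self-similar, so $\langle V_j^2\rangle=\langle V_1^2\rangle j^{2H}$ exactly. Poisson summation gives
\begin{equation}
\frac{F_H^2(s)}{s^{2H}}=\langle V_1^2\rangle\int\chi(u)u^{2H}\dd u+O(s^{-M})
\end{equation}
for every $M$. For FBM, $j^{-2H-2}\langle V_j^2\rangle$ is a Riemann sum. It converges to the positive variance of the integral of FBM against a nonzero step function. Hence (L1) holds there too.

\subsection{Consequence for FBM}

For part (b) we introduce
\begin{equation}
p_s(z)=s^{-z-1}\Big[\LL(0,s)+\sum_{\tau\ge1}\LL(\tau,s)\,\Delta\tau^{z+1}\Big].
\end{equation}
For $0<z<1$ this equals $F_\alpha^2(s)/s^{2\alpha}$ for FGN with $\alpha=(z+1)/2$. We have
\begin{equation}
\Delta\tau^{z+1}=z(z+1)\int_{-1}^1(1-|v|)(\tau+v)^{z-1}\dd v,
\end{equation}
and therefore $|p_s(z)|\le C|1+z|^2\ln s$ for $\Real z\ge0$.

We repeat the argument of Theorem 1 for the function $(p_s-p_{3s})/(1+z)^2$ and the segment $[0,1]$. Seen from a real point $z>1$, this segment has harmonic measure $(2/\pi)\arcsin(1/z)$. For $z=1+2H$ the assumption on $\kappa_0$ then gives
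\begin{equation}\label{psmall}
p_s(z)-p_{3s}(z)=o(s^{-2}).
\end{equation}

For $2<z<3$, Taylor's formula yields
\begin{equation}
\frac{\Delta\tau^{z+1}}{z(z+1)}=\tau^{z-1}+\frac{\Delta\tau^{z-1}}{12}+O(\tau^{z-5}).
\end{equation}
We multiply by $\LL(\tau,s)$ and sum. Since the weights are bounded and $\sum\tau^{z-5}$ converges,
\begin{equation}
b_s(z)=-\frac{p_s(z)}{z(z+1)}+\frac{p_s(z-2)}{12s^2}+O(s^{-z}).
\end{equation}
Here $p_s(z-2)\to c(H)$. With Eq.~(\ref{psmall}) we find
\begin{equation}
b_s(z)-b_{3s}(z)=\frac{c(H)}{12}\left(\frac1{s^2}-\frac1{9s^2}\right)+o(s^{-2}).
\end{equation}
Summing over the lengths $s,3s,9s,\ldots$ gives Eq.~(\ref{twelfth}). The last claim follows from $\pi/\arcsin(1/3)<10$. \hfill$\square$

\section{Summary}

We determined how far the scaling principle of detrending methods can be sharpened for FBM. Among bounded weights which are unbiased for FBM and scale correctly for FBM and white noise, the best correction exponent on a range of Hurst parameters is the number $\kappa_*$ of Eq.~(\ref{kappastar}). It does not depend on the order of detrending, and indefinite weights do no better than factorisable ones. The barrier exists because one set of weights has to handle both FBM and white noise, which is the limit of FBM for $H\to0$. In particular, no bounded correction factor independent of $\alpha$ can remove it.

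The results concern the fluctuation function and not the variance of its estimator. Corrections which use prior knowledge of $\alpha$ are outside the framework. The method of Theorem 2 shows that the bound is sharp, but it is not proposed for short records: for FGN we proved convergence without a rate, and anticorrelated FGN is not covered. Theorem 3 shows that some trade-off between FGN and FBM is unavoidable. The best exponent which can hold for both classes at once is at most $\kappa_*$, and its value remains open.

\appendix

\section{Harmonic measure}\label{app:harmonic}

The Schwarz--Christoffel integral
\begin{equation}
\Phi(z)=\int_0^z\frac{\dd\zeta}{\sqrt{(z_1^2-\zeta^2)(z_2^2-\zeta^2)}}
\end{equation}
maps the first quadrant conformally onto a rectangle. The imaginary axis and $I$ go to the two vertical sides. The intervals $[0,z_1]$ and $[z_2,\infty)$ go to the horizontal sides. Reflection in the real axis shows that $h=\Real\Phi/\Phi(z_1)$, which gives Eq.~(\ref{kappastar}). It also shows that each level set $\{h=\theta\}$ with $0<\theta<1$ is a smooth Jordan curve around $I$.

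Extended by $1$ on $I$, the function $h$ is superharmonic in the half-plane and vanishes on its boundary and at infinity. It is therefore a Green potential,
\begin{equation}
h(z)=\int_I\ln\left|\frac{z+t}{z-t}\right|\dd m(t),
\end{equation}
with a positive measure $m$. The kernel decreases in $|\operatorname{Im}z|$. Hence $h(z)\le h(\Real z)<h(x_0)$ whenever $0<\Real z<x_0<z_1$. So the region $\{h\ge h(x_0)\}$ lies in $\Real z\ge x_0$.

We use the two-constants theorem in the following form \cite{ransford}. Let $J\subset[0,\infty)$ be a compact segment, and let $\mu_J$ be its harmonic measure in $\{\Real z>0\}\setminus J$ seen from $z_0$. If $f$ is holomorphic for $\Real z>0$, continuous for $\Real z\ge0$ and bounded there by $B$, then
\begin{equation}\label{twoconst}
\ln|f(z_0)|\le\int_J\ln|f|\,\dd\mu_J+(1-\mu_J(J))\ln B.
\end{equation}
For $J=[0,1]$, the map $z\mapsto\sqrt{z^2-1}$ takes the slit domain to the right half-plane and the slit to $[-\mathrm i,\mathrm i]$. For real $z_0>1$ this gives $\mu_J(J)=(2/\pi)\arcsin(1/z_0)$.

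\section{Proof of the lemma}\label{app:approx}

We argue by duality. Let $\sigma$ be a real measure on $I$ of total variation $1$. Put
\begin{equation}
\check\sigma(t)=\int_Ie^{-zt}\dd\sigma(z),\qquad Q(\zeta)=\int_I\frac{\dd\sigma(z)}{z-\zeta},
\end{equation}
and
\begin{equation}
\begin{split}
N_0&=\int_0^{\beta\ln s}|\check\sigma(t)|\,\dd t,\\
N&=s^{-\kappa}+\int_0^\infty|\check\sigma(t)|\,\dd t.
\end{split}
\end{equation}
All constants below are independent of $\sigma$, $f$ and $s$.

On the imaginary axis $Q(\zeta)=\int_0^\infty e^{\zeta t}\check\sigma(t)\dd t$, so $|Q|\le N$ there. On the level curve $\Gamma'=\{h=\theta/\vartheta\}$, which has a positive distance from $I$, we have $|Q|\le C$. Between the axis and $\Gamma'$ the function $Q$ is bounded and holomorphic. The harmonic measure of $\Gamma'$ in that region is $\vartheta h/\theta$, which equals $\vartheta$ on $\Gamma$. The maximum principle for $\ln|Q|$ and the bound $N\ge s^{-\kappa}$ give
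\begin{equation}
|Q|\le CN^{1-\vartheta}\le CNs^{\kappa\vartheta}\quad\text{on }\Gamma.
\end{equation}
For every $\varphi$ holomorphic near $U$, Cauchy's formula then yields
\begin{equation}\label{cauchy}
\left|\int\varphi\,\dd\sigma\right|=\frac1{2\pi}\left|\oint_\Gamma\varphi Q\,\dd\zeta\right|\le C_1Ns^{\kappa\vartheta}\max_\Gamma|\varphi|.
\end{equation}

First take $\varphi(\zeta)=e^{-t\zeta}$. Since $\Real\zeta>1$ on $\Gamma$, we get $|\check\sigma(t)|\le C_1Ns^{\kappa\vartheta}e^{-t}$. Because $\kappa\vartheta<\beta$, for large $s$
\begin{equation}
\int_{\beta\ln s}^\infty|\check\sigma(t)|\,\dd t\le C_1Ns^{\kappa\vartheta-\beta}\le\frac N2.
\end{equation}
Hence $N\le2N_0+2s^{-\kappa}$. Now take $\varphi=f$ in Eq.~(\ref{cauchy}). This gives
\begin{equation}\label{dual}
\left|\int f\,\dd\sigma\right|\le2C_1s^{-\eta}N_0+2C_1s^{-\kappa-\eta}.
\end{equation}

Consider the set of real continuous functions on $I$ of the form
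\begin{equation}
\int_0^{\beta\ln s}a(t)e^{-zt}\dd t+r(z),
\end{equation}
with $|a|\le2C_1s^{-\eta}$ and $|r|\le2C_1s^{-\kappa-\eta}$. It is convex, and it is closed because it is the sum of a compact set and a closed ball. The supremum of the integral against $\sigma$ over this set is the right hand side of Eq.~(\ref{dual}). So no measure $\sigma$ separates $f$ from the set. By the Hahn--Banach theorem $f$ belongs to it. \hfill$\square$

\section{Properties of the reference weights}\label{app:reference}

\subsection{Symbol}

We have $\hat g(v)=\int_0^1r^{2q}\rho(r)\hat G(rv)\dd r$. This lies between two constant multiples of
\begin{equation}
(1+|v|)^{-2q-1}\ln^{-2}(2+|v|).
\end{equation}
For the lower bound we integrate over $r$ between $r_0/2$ and $r_0$, where $r_0$ is a small fixed multiple of $1/(1+|v|)$. For the upper bound at large $|v|$ we split at $r=|v|^{-1/2}$. Below this point $\rho\le C/\ln^2|v|$, and above it $\hat G(rv)$ is smaller than every power of $1/|v|$.

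Poisson summation gives
\begin{equation}
T_0(\omega)=s^{2q+2}\left(2\sin\frac\omega2\right)^{2q}\sum_{k\in\mathbb Z}\hat g(s\omega+2\pi ks).
\end{equation}
All terms are positive. For $|\omega|\le\pi$ the sum over $k\ne0$ is at most $Cs^{-2q-1}\ln^{-2}s$, and hence at most $C\hat g(s\omega)$. Since $\hat\ell(v)=v^{2q}\hat g(v)$, (P1) follows.

\subsection{Discretisation error}

Since $\int_0^1\rho(r)\dd r/r=1$, the function
\begin{equation}
\ell(u)=(-1)^q\int_0^1\rho(r)G^{(2q)}(u/r)\frac{\dd r}r
\end{equation}
is continuous and bounded. It is supported in $[-1/2,1/2]$ and satisfies $|\ell'(u)|\le C/|u|$. Let $B_q$ be the $q$-fold convolution of the triangular density on $[-1,1]$. Then
\begin{equation}
\frac{\LL_0(\tau,s)}s=\int_{-q}^q\ell\!\left(\frac{\tau+v}s\right)B_q(v)\,\dd v.
\end{equation}
For $\tau\ge1$ and $\tau-1<us\le\tau$ it follows that $|\LL_0(\tau,s)/s-\ell(u)|\le C/\tau$. Here we use the bound on $\ell'$ for $\tau\ge2q+2$ and the bound on $\ell$ otherwise. With $x=\Real z>1$ we obtain
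\begin{equation}
|R_s(z)|\le\frac C{s^x}\sum_{\tau=1}^s\tau^{x-2}+\frac Cs\int_0^1|z-1|u^{x-2}\dd u.
\end{equation}
This is $O(1/s)$ on compact subsets of $\Real z>1$. The sequence $\LL_0$ is a $2q$-th difference and $\ell$ is a $2q$-th derivative, so their moments of order less than $2q$ vanish. Hence both terms of $R_s$ vanish at $z=3,\ldots,2q-1$. This proves (P2).

\subsection{Limit}

For $z=1+2H\in(1,3)$ we insert
\begin{equation}
|u|^{2H}=\frac{\Gamma(z)\sin\pi H}\pi\int_{\mathbb R}\frac{1-\cos uv}{|v|^z}\dd v
\end{equation}
into the definition of $\bar b$, where $\Gamma(z)$ now denotes the gamma function. Since $\int\ell=0$, this gives
\begin{equation}
\bar b(z)=\frac{\Gamma(z)\sin\pi H}{2\pi}\int_{\mathbb R}\hat\ell(v)|v|^{-z}\dd v.
\end{equation}
For $q\ge2$ the integral is continuous and positive on $[z_1,3]$. On this interval $\sin\pi H$ is comparable to $3-z$. This proves (P3).

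\end{document}
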